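# The last iterate of normalized gradient descent beyond convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized gradient descent (NGD) minimizes quasiconvex functions using only gradient directions. Its classical guarantee concerns the best iterate, which the directions do not identify. Optimal rates for the last iterate have so far required convexity. We remove this requirement, and determine the worst-case error of the last iterate on Lipschitz quasiconvex functions, up to a universal constant, for every step-size schedule. A linearly decaying schedule attains the optimal rate $1/\sqrt T$, including under constraints and noise. The best rate for a schedule that does not depend on $T$ is $\sqrt{\log T/T}$. We then remove this logarithm with a method in which a second sequence pursues the NGD sequence at the same speed. The method never evaluates the objective, never increases it, and has error $O(1/\sqrt T)$ at every time $T$.

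## 1 Introduction

A function is quasiconvex if its sublevel sets are convex. This class contains convex losses composed with increasing links, such as saturating ones. The size of the gradient of such a function says little about the distance to the optimum, so the standard algorithm discards it and follows the normalized gradient. Nesterov (1984) proved that the best of the first $T$ iterates has error $O(1/\sqrt T)$ on Lipschitz quasiconvex functions. Hazan et al. (2015) extended this result to stochastic learning problems.

These guarantees do not cover the point at which the algorithm stops. Selecting the best iterate takes function values, which the iteration itself never uses. Jensen's inequality, the usual justification for averaging the iterates, is unavailable. A randomly chosen iterate has a guarantee only in expectation.

For convex objectives, the last iterate of NGD was analyzed by Zamani and Glineur (2025) and Takezawa and Gorbunov (2026). The standard convex arguments apply the subgradient inequality between an iterate and each of its predecessors. For a quasiconvex function, that inequality can fail whenever the predecessor has the larger value. We therefore ask: *how good is the last iterate of a normalized method when the objective is only quasiconvex?*

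We answer this question as follows.

- In Section 3, we show that the last iterate of NGD attains the optimal rate $1/\sqrt T$. We give matching upper and lower bounds for every schedule, and show that schedules independent of the horizon lose exactly a factor $\sqrt{\log T}$.
- In Sections 2 and 3, we introduce and analyze *normalized pursuit*. It uses one direction per round and no function values. Its objective values are nonincreasing, and its rate is optimal at all times.
- In Section 4, we derive last-iterate rates for Hölder-smooth quasiconvex objectives and for noisy directions, including one-bit feedback.

Two ideas drive the upper bounds. For NGD, we compare each iterate with a reference point that jumps to the iterate whenever the iterate is at least as good. For pursuit, we give two sequences the same step length, which limits how many rounds the follower can spend catching up.

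### 1.1 Related work

**Quasiconvex optimization.** Nesterov (1984), Kiwiel (2001) and Hazan et al. (2015) prove rates for the best iterate. Kiwiel also proves asymptotic convergence of the iterates. Other rates assume strong quasiconvexity or a lower bound on subgradient norms (Lara et al., 2024; Khachatryan and Lara, 2026). We need neither assumption. To our knowledge, ours is the first last-iterate rate for the whole Lipschitz quasiconvex class.

**Last iterates in convex optimization.** Shamir and Zhang (2013) proved the rate $\log T/\sqrt T$ for standard steps, and Harvey et al. (2019) showed that it is tight. Jain et al. (2019) removed the logarithm when $T$ is known. Kornowski and Shamir (2025) showed that some polylogarithmic loss is necessary when it is not. Defazio et al. (2023) and Liu and Zhou (2024) give bounds for general schedules. For normalized steps, Zamani and Glineur (2025) treat convex Lipschitz functions, with sharper constants than ours. Takezawa and Gorbunov (2026) treat convex Hölder-smooth functions.

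Our upper bound has the same form as the convex bounds and uses the same summation identity. The new step is an inequality that holds without convexity. Our main hard instance reweights that of Harvey et al. so that it matches the upper bound for any schedule.

**Methods with two sequences.** Nesterov and Shikhman (2015) and Cutkosky (2019) obtain guarantees at all times by querying a running average of a second sequence. They assume convexity and do not guarantee descent. Nesterov et al. (2021) and Hinder et al. (2020) couple two sequences by a line search that uses function values. Pursuit seeks a similar coupling condition, but spends a single directional query on it in each round.

### 1.2 Background

**Normals.** Let $f:\mathbb R^d\to\mathbb R$ be quasiconvex. A *normal* at $x$ is a unit vector $g$ such that
$$f(y)<f(x)\ \Longrightarrow\ \langle g,x-y\rangle\ge0\qquad\text{for all }y\in\mathbb R^d. \tag{1}$$
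A normal always exists, by the separation theorem. If $\nabla f(x)$ exists and is nonzero, then $\nabla f(x)/\|\nabla f(x)\|$ is a normal. So is any normalized subgradient of a convex function. At a global minimizer, every unit vector is a normal.

The following fact is classical (Nesterov, 1984; Plastria, 1985).

**Lemma 1.1.** *If $f$ is $L$-Lipschitz, $g$ is a normal at $x$, and $f(u)<f(x)$, then*
$$f(x)-f(u)\le L\langle g,x-u\rangle .$$

*Proof.* For $0\le s<(f(x)-f(u))/L$, we have $f(u+sg)<f(x)$. By (1), $\langle g,x-u\rangle\ge s$. ∎

**Normalized gradient descent.** Let $X$ be a closed convex set and $\Pi_X$ the projection onto it. Given $x_1\in X$ and positive steps $h_t$ fixed in advance, NGD iterates
$$x_{t+1}=\Pi_X(x_t-h_tg_t),\qquad g_t\text{ a normal at }x_t. \tag{NGD}$$

## 2 Pursuit as a substitute for function values

A normal can sometimes certify an improvement. If $g$ is a normal at $p$ and $\langle g,p-x\rangle<0$, then (1) gives $f(p)\le f(x)$.

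Algorithm 1 uses this test to move a *follower* $x_t$ toward a *leader* $z_t$. When the follower does not move, the same normal is used to update the leader.

> **Algorithm 1: normalized pursuit.**
> Input: $x_1=z_1\in X$ and steps $h_t$. For $t=1,2,\dots$:
>
> 1. Let $p_t$ be the point of the segment $[x_t,z_t]$ at distance $\min\{h_t,\|z_t-x_t\|\}$ from $x_t$.
> 2. Obtain a normal $g_t$ at $p_t$.
> 3. If $\langle g_t,z_t-p_t\rangle<0$, the follower moves: $x_{t+1}=p_t$ and $z_{t+1}=z_t$.
> 4. Otherwise the leader moves: $x_{t+1}=x_t$ and $z_{t+1}=\Pi_X(z_t-h_tg_t)$.

A follower move closes the gap between the sequences by exactly $h_t$. A leader move opens it by at most $h_t$. The leader therefore receives at least half of the total step length.

## 3 How good is the last iterate?

**Notation.** Norms are Euclidean and logarithms are natural. The *error after $T$ steps* is $f(x_{T+1})-f^*$. We write $x[s]$ for the $s$-th coordinate of $x$.

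### 3.1 Setting

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is quasiconvex and $L$-Lipschitz. Its minimum $f^*$ over $X$ is attained at a point $x^*$ with $\|x_1-x^*\|\le R$.

For a schedule $h_1,\dots,h_T$, put $H_k=\sum_{t=k}^Th_t$, with $H_{T+1}=0$ and $H=H_1$. Define $\lambda=\lambda(h_1,\dots,h_T)$ as the positive solution of
$$\lambda=\Psi(\lambda),\qquad\text{where}\quad \Psi(s)=\sum_{t=1}^T\frac{h_t^2}{s+H_{t+1}}. \tag{2}$$
The function $\Psi$ decreases continuously from $\infty$ to $0$. Hence $\lambda$ exists, is unique, and satisfies
$$\lambda\le\max\{s,\Psi(s)\}\qquad\text{for every }s>0. \tag{3}$$

We use three particular schedules. In the last two, $D$ bounds the diameter of $X$.

- **NGD, known horizon:** $h_t=R(T+1-t)/T^{3/2}$.
- **NGD, unknown horizon:** $h_t=D/\sqrt{t\log(et)}$.
- **Pursuit:** $h_t=D/\sqrt t$.

### 3.2 Main results

The number $\lambda$ measures the price of returning the last iterate in place of the best one.

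**Theorem 3.1 (last iterate of NGD).** *Under Assumption 1, for every schedule,*
$$f(x_{T+1})-\min_{t\le T+1}f(x_t)\le L\lambda,\qquad f(x_{T+1})-f^*\le L\Big(\frac{R^2}{2(H+\lambda)}+\lambda\Big).$$
*With the known-horizon schedule, the error is at most $3LR/\sqrt T$.*

The proof is in Appendix C. The rate is optimal. In sufficiently high dimension, every deterministic method that makes $T$ queries for values and subgradients has error $\Omega(LR/\sqrt T)$ on some convex $L$-Lipschitz function over a ball of radius $R$ (Nemirovski and Yudin, 1983).

The dependence on the schedule is also sharp.

**Theorem 3.2 (every schedule).** *Fix $h_1,\dots,h_T>0$. Let $\mathcal E$ be the supremum of the error of NGD over all dimensions, instances satisfying Assumption 1, and choices of normals. Then*
$$\frac1{10}\ \le\ \frac{\mathcal E}{L\big(\min\{R,R^2/H\}+\lambda\big)}\ \le\ 2 .$$
*The lower bound already holds for unconstrained convex problems.*

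Thus passing from convex to quasiconvex objectives costs at most a constant factor, whatever the schedule. We next consider schedules that must serve all horizons.

**Theorem 3.3 (unknown horizon).** *For an infinite schedule, let $\mathcal E_T$ be the supremum of the error of NGD after $T$ steps, over $L$-Lipschitz quasiconvex instances on domains of diameter at most $D$.*

1. *The unknown-horizon schedule has $\mathcal E_T\le5LD\sqrt{\log(eT)/T}$ for all $T$.*
2. *Every schedule has $\mathcal E_T\ge\frac{1}{120}LD\sqrt{\log T/T}$ for infinitely many $T$.*

The upper bounds of these two theorems are proved in Appendix C and the lower bounds in Appendix D. Pursuit avoids the loss in Theorem 3.3.

**Theorem 3.4 (pursuit).** *Let Assumption 1 hold, and let $X$ have diameter at most $D$. With $h_t=D/\sqrt t$, Algorithm 1 satisfies, for every $T\ge1$,*
$$f(x_{T+1})\le f(x_T)\qquad\text{and}\qquad f(x_{T+1})-f^*\le\frac{7LD}{\sqrt T}.$$

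The proof is in Appendix E. Since $\|p_t-x_t\|\le h_t$, the query points also have error $O(LD/\sqrt t)$.

Finally, best-iterate guarantees need Lipschitz continuity only near $x^*$ (Hazan et al., 2015). That weaker assumption is not enough for the last iterate.

**Proposition 3.5 (local regularity is not enough).** *For every $R>0$ and every schedule $h_1,\dots,h_T$, there is an unconstrained, continuous, quasiconvex instance with $\|x_1-x^*\|\le R$ such that $f$ is $1$-Lipschitz on the ball $B(x^*,R/2)$ and a run of NGD has error at least $R/4$.*

The proof is in Appendix D.

### Why does the analysis survive without convexity?

The convex analysis shows that the iterates after time $k$ cannot be much worse than $x_k$ on average. It does so by tracking $\|x_t-x_k\|^2$. For a quasiconvex function, we lose control of this quantity once $f(x_t)<f(x_k)$, because Lemma 1.1 no longer applies.

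At that moment we replace the reference point $x_k$ by $x_t$. The replacement lowers the reference value and resets the squared distance to zero, and both changes favor the inequality we want. The rule depends only on the past, so the argument also works with noise.

## 4 Smooth objectives and noisy directions

**Smooth objectives.** Composing $f$ with a strictly increasing function preserves quasiconvexity and all normals. We may therefore choose the composition that makes $f$ Lipschitz. This reduction is generally unavailable within the convex class.

**Corollary 4.1.** *Let $f$ be differentiable and quasiconvex, with a global minimizer $x^*\in X$ such that $\|x_1-x^*\|\le R$. Let $r=3R/\sqrt T$ for NGD with the known-horizon schedule, and $r=7D/\sqrt T$ for pursuit.*

1. *Suppose $\|\nabla f\|\le\psi(f-f^*)$ wherever $f>f^*$, where $\psi$ is positive and continuous on $(0,\infty)$ and $\Phi(s)=\int_0^s dq/\psi(q)$ is finite. Then $\Phi(f(x_{T+1})-f^*)\le r$.*
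2. *If $\|\nabla f(x)-\nabla f(y)\|\le\beta\|x-y\|^\nu$ for all $x,y$, with $\nu\in(0,1]$, then*
$$f(x_{T+1})-f^*\le\tfrac32\,\beta\, r^{1+\nu}.$$

The proof is in Appendix F. Neither algorithm needs to know $\beta$, $\nu$ or $\psi$. In particular, both have last-iterate error $O(1/T)$ in the smooth case $\nu=1$.

**Noisy directions.** Theorem A.1 extends Theorem 3.1 to directions that satisfy Lemma 1.1 only in conditional expectation.

As an example, draw $w$ uniformly from the unit sphere and observe the sign $\sigma$ of $\langle g,w\rangle$, where $g$ is a normal at the current point. Suppose this sign is flipped, independently of $w$, with probability at most $\frac12-\gamma$. By symmetry, $\mathbb E[\sigma w]=\alpha g$, where
$$\alpha\ge2\gamma\,\mathbb E|w[1]|\ge2\gamma\sqrt{2/(\pi d)}\ge\gamma/\sqrt d .$$
Running NGD with $\sigma w$ and the known-horizon schedule then gives expected last-iterate error at most $3LR\sqrt{d/T}/\gamma$. It uses one noisy bit per step.

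## 5 Conclusion

On Lipschitz quasiconvex functions, the last iterate of NGD has the same worst-case error as on convex functions, up to a constant, for every predetermined schedule. Linear decay is optimal when the horizon is known. When it is not, NGD loses a factor $\sqrt{\log T}$, which normalized pursuit removes while also guaranteeing descent.

Our analysis of pursuit needs exact normals, and we have not determined the best constants. We also leave open whether a deterministic method that sees only normals can attain the optimal rate when $f$ is Lipschitz only near its minimizer.

## A Technical statement with noise

Let $x_{t+1}=\Pi_X(x_t-h_tg_t)$ with random vectors $g_t$. Let $\mathcal F_t$ be the history before $g_t$ is drawn, and put $\bar g_t=\mathbb E[g_t\mid\mathcal F_t]$.

**Assumption 2.** The function $f$ is continuous on $X$ and has a minimizer $x^*\in X$ with $\|x_1-x^*\|\le R$. Almost surely, for every $t\le T+1$, we have $\mathbb E[\|g_t\|^2\mid\mathcal F_t]\le1$ and
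$$f(x_t)-f(u)\le L\langle\bar g_t,x_t-u\rangle\qquad\text{for all }u\in X\text{ with }f(u)<f(x_t).$$

The vector $g_{T+1}$ is used only in the analysis. By Lemma 1.1, exact normals under Assumption 1 satisfy Assumption 2.

**Theorem A.1.** *Under Assumption 2,*
$$\mathbb E\Big[f(x_{T+1})-\min_{t\le T+1}f(x_t)\Big]\le L\lambda,\qquad \mathbb Ef(x_{T+1})-f^*\le L\Big(\frac{R^2}{2(H+\lambda)}+\lambda\Big).$$
*If also $\|g_t\|\le1$ almost surely, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$f(x_{T+1})-f^*\le L\Big(\frac{R^2}{H+\lambda}+\lambda\big(2+4\log(1/\delta)\big)\Big).$$

## B Notation and key lemmas

In this appendix and in the proof of Theorem A.1, set $n=T+1$ and append a fictitious step $h_n=\lambda$. Write
$$f_t=f(x_t),\qquad W_k=\sum_{t=k}^nh_t=H_k+\lambda,\qquad Q_k=\sum_{t=k}^nh_t^2,$$
and put $c_k=1/W_{k+1}-1/W_k>0$ for $k\le T$.

The first lemma is the weighted form of the suffix identity of Shamir and Zhang (2013), as used by Defazio et al. (2023).

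**Lemma B.1.** *For all real numbers $q_1,\dots,q_n$,*
$$q_n=\frac1{W_1}\sum_{t=1}^nh_tq_t+\sum_{k=1}^Tc_k\sum_{t=k}^nh_t(q_t-q_k). \tag{4}$$
*Moreover,*
$$\frac{Q_1}{W_1}+\sum_{k=1}^Tc_kQ_k=2\lambda. \tag{5}$$

*Proof.* Let $A_k=W_k^{-1}\sum_{t\ge k}h_tq_t$. From $W_{k+1}A_{k+1}=W_kA_k-h_kq_k$ we get
$$A_{k+1}-A_k=\frac{h_k(A_k-q_k)}{W_{k+1}}=c_k\sum_{t\ge k}h_t(q_t-q_k).$$
Summing over $k$ and using $A_n=q_n$ gives (4).

On the left of (5), the coefficient of $h_t^2$ telescopes to $1/W_{t+1}$ for $t\le T$, and to $1/\lambda$ for $t=n$. The total is $\Psi(\lambda)+\lambda=2\lambda$. ∎

We now define the moving reference point. Fix a starting time $k$ and an $\mathcal F_k$-measurable point $u\in X$. Set $u_{k-1}=u$, and for $t\ge k$ let
$$u_t=\begin{cases}x_t&\text{if }f(x_t)\le f(u_{t-1}),\\ u_{t-1}&\text{otherwise.}\end{cases}$$

**Lemma B.2.** *Let Assumption 2 hold, and suppose $\|x_k-u\|\le\rho$ for a constant $\rho$. Put $Z=\sum_{t=k}^nh_t(f_t-f(u_t))$. Then*
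$$\mathbb EZ\le\frac L2(\rho^2+Q_k).$$
*If $\|g_t\|\le1$ almost surely, then also*
$$\mathbb E\exp\Big(\frac{Z-L\rho^2}{2LQ_k}\Big)\le e^{1/2}.$$

*Proof.* The point $u_t$ is $\mathcal F_t$-measurable. Either $u_t=x_t$ or $f(u_t)<f_t$. In both cases, $\Delta_t:=f_t-f(u_t)$ satisfies
$$0\le\Delta_t\le L\langle\bar g_t,x_t-u_t\rangle. \tag{6}$$
Let $d_t=\|x_t-u_t\|^2$, so that $d_k\le\rho^2$. Since $u_{t+1}\in\{u_t,x_{t+1}\}$ and projection is nonexpansive,
$$d_{t+1}\le\|x_{t+1}-u_t\|^2\le d_t-2h_t\langle g_t,x_t-u_t\rangle+h_t^2\|g_t\|^2. \tag{7}$$
Take expectations, use (6), and sum over $t=k,\dots,n$. This proves the first claim.

For the second claim we use decreasing exponential weights, as in Liu et al. (2023). For $k\le t\le n+1$, let
$$\omega_t=\Big(2Q_k+2\sum_{s=k}^{t-1}h_s^2\Big)^{-1}\in\Big[\frac1{4Q_k},\frac1{2Q_k}\Big].$$
These weights satisfy $\omega_t-\omega_{t+1}=2h_t^2\omega_t\omega_{t+1}\ge2h_t^2\omega_{t+1}^2$.

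Since $|\langle g_t,x_t-u_t\rangle|\le\sqrt{d_t}$, Hoeffding's lemma with (6) and (7) gives
$$\mathbb E\big[e^{\omega_{t+1}d_{t+1}}\mid\mathcal F_t\big]\le\exp\Big(\omega_{t+1}\big(d_t-2h_t\Delta_t/L+h_t^2\big)+2\omega_{t+1}^2h_t^2d_t\Big).$$
Therefore
$$M_t=\exp\Big(\omega_td_t+\sum_{s=k}^{t-1}\omega_{s+1}\big(2h_s\Delta_s/L-h_s^2\big)\Big)$$
is a supermartingale. It starts from $M_k\le\exp(\rho^2/(2Q_k))$. Because $\Delta_s\ge0$, it ends at $M_{n+1}\ge\exp(Z/(2LQ_k)-1/2)$. The claim follows from $\mathbb EM_{n+1}\le\mathbb EM_k$. ∎

## C Proof of the upper bounds for NGD

**Proof of Theorem A.1.** Let $m_{k,t}=\min_{k\le s\le t}f_s$, and define
$$Z_0=\sum_{t=1}^nh_t(f_t-f^*),\qquad Z_k=\sum_{t=k}^nh_t(f_t-m_{k,t})\quad(1\le k\le T).$$
Lemma B.2 applies to $Z_0$ with starting time $1$, $u=x^*$ and $\rho=R$. It applies to $Z_k$ with starting time $k$, $u=x_k$ and $\rho=0$.

*Comparison with the optimum.* Apply (4) to $q_t=f_t-f^*$. Since $f_t-f_k\le f_t-m_{k,t}$,
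$$f_n-f^*\le\frac{Z_0}{W_1}+\sum_{k=1}^Tc_kZ_k. \tag{8}$$
By Lemma B.2 and (5), the right side has expectation at most $LR^2/(2W_1)+L\lambda$.

*Comparison with the best iterate.* Apply (4) to $q_t=f_t-m_{1,t}$. For $t\ge k$ we have $m_{1,t}=\min\{m_{1,k},m_{k,t}\}$, so there are two cases:

- If $m_{1,t}=m_{1,k}$, then $q_t-q_k=f_t-f_k\le f_t-m_{k,t}$.
- If $m_{1,t}=m_{k,t}$, then $q_t-q_k\le q_t=f_t-m_{k,t}$.

Hence $q_n\le Z_1/W_1+\sum_kc_kZ_k$, whose expectation is at most $L\lambda$.

*High probability.* Put $Y_0=(Z_0-LR^2)/(2LQ_1)$ and $Y_k=Z_k/(2LQ_k)$. By (5), the weights $\pi_0=Q_1/(2\lambda W_1)$ and $\pi_k=c_kQ_k/(2\lambda)$ sum to one. Inequality (8) becomes
$$f_n-f^*\le\frac{LR^2}{W_1}+4L\lambda\sum_{k=0}^T\pi_kY_k .$$
Convexity of the exponential and Lemma B.2 give $\mathbb E\exp(\sum_k\pi_kY_k)\le e^{1/2}$. By Markov's inequality, $\sum_k\pi_kY_k\le\frac12+\log(1/\delta)$ with probability at least $1-\delta$. ∎

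**Proof of Theorem 3.1.** The general bounds are the deterministic case of Theorem A.1.

For the known-horizon schedule, let $\eta=R/\sqrt T$ and $j=T+1-t$, so that $h_t=\eta j/T$. Then
$$2\eta+H_{t+1}=\frac\eta T\Big(2T+\frac{j(j-1)}2\Big)\ge\frac{\eta j^2}{2T}.$$
Each term of $\Psi(2\eta)$ is therefore at most $2\eta/T$, and (3) gives $\lambda\le2\eta$. Since $H\ge\eta T/2$, the error is at most $L(R^2/(\eta T)+2\eta)=3LR/\sqrt T$. ∎

**Upper bound in Theorem 3.2.** If $H\ge R$, use Theorem 3.1. If $H<R$, then $\|x_{T+1}-x^*\|\le R+H\le2R$, so the error is at most $2LR$. ∎

**Part 1 of Theorem 3.3.** Let $\ell=\log(eT)$. Apply Theorem 3.1 to the steps from $\lceil T/2\rceil$ to $T$, with $R=D$. These steps lie in $[h_T,2h_T]$, and their sum is at least $Th_T/2$. For this part of the schedule,
$$\Psi(h_T)\le\sum_{j=1}^T\frac{4h_T^2}{jh_T}\le4h_T\ell ,$$
so $\lambda\le4h_T\ell$ by (3). The error is at most
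$$L\Big(\frac{D^2}{Th_T}+4h_T\ell\Big)=5LD\sqrt{\ell/T}.\qquad∎$$

## D Proof of the lower bounds

By rescaling, take $L=1$. All runs start at the origin. A *half-ball* is a ball centered at the origin, intersected with $\{\xi\ge0\}$, where $\xi$ is the first coordinate.

### D.1 Two hard instances

**Lemma D.1.** *For every schedule and $R>0$, there is a convex instance satisfying Assumption 1 with error at least $\frac14\min\{R,R^2/H\}$. Its domain can be either $\mathbb R^2$ or the half-ball of radius $R$.*

*Proof.* Let $\theta=\min\{1/2,R/(2H)\}$ and
$$f(\xi,\zeta)=\sqrt{1-\theta^2}\,|\xi|+\theta|\zeta+R| .$$
The minimizer is $(0,-R)$. While $\zeta>-R$, use the unit subgradient $(\pm\sqrt{1-\theta^2},\theta)$, with the plus sign when $\xi\ge0$.

Step $t$ lowers $\zeta$ by $\theta h_t$. On the half-ball, the projection only resets $\xi$ to zero. Thus $\zeta\ge-\theta H\ge-R/2$ throughout, and the error is at least $\theta R/2$. ∎

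The next construction follows Harvey et al. (2019), with coefficients taken from (2).

**Lemma D.2.** *For every schedule, there are convex $1$-Lipschitz instances with the following properties.*

1. *For any $R>0$, an unconstrained instance satisfying Assumption 1 has error at least $\lambda/5$.*
2. *If $2\le k\le T$ and $\sum_{t=k}^Th_t^2\le\frac12$, an instance on a unit half-ball has error at least $\lambda(h_k,\dots,h_T)/5$.*
3. *If $T\ge2$ and $h_T^2>\frac12$, an instance on a unit half-ball has error at least $1/5$.*

*Proof.* **Part 1.** Put $a_s=h_s/(\lambda+H_{s+1})$ for $s\le T$. By (2),
$$\sum_sa_sh_s=\lambda,\qquad\sum_sa_s^2\le\frac1\lambda\sum_sa_sh_s=1,\qquad a_sH_{s+1}\le h_s .$$
For $1\le t\le T+1$, define unit vectors in $\mathbb R^{T+1}$ by
$$v_t=\frac13\sum_{s<t}a_s\mathbf e_s-b_t\mathbf e_t,\qquad b_t=\Big(1-\frac19\sum_{s<t}a_s^2\Big)^{1/2}\ge\frac{\sqrt8}3 .$$
Let $f(x)=\max\{-c,\max_t\langle v_t,x\rangle\}$, with $c>0$. The $v_t$ are linearly independent, so for small enough $c$ some minimizer has norm at most $R$. As the normal, use the active $v_t$ of smallest index.

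We show by induction that the normal at $x_t$ is $v_t$. If this holds at all earlier times, then $x_t[s]=0$ for $s\ge t$. For $s<t$,
$$x_t[s]=b_sh_s-\frac{a_s}3\sum_{s<i<t}h_i\ \in\ \Big[\frac35h_s,\ h_s\Big], \tag{9}$$
because $(\sqrt8-1)/3>3/5$. It follows that every index $j\ge t$ gives the same value
$$\langle v_j,x_t\rangle=\frac13\sum_{s<t}a_sx_t[s]\ge0,$$
and every $j<t$ gives a strictly smaller one. This completes the induction.

By (9), $f(x_{T+1})\ge\frac15\sum_sa_sh_s=\lambda/5$, whereas $f^*<0$.

**Part 2.** Build the function $f$ of Part 1 for the steps $h_k,\dots,h_T$. We add two coordinates that delay its use until time $k$. Let $S=\sum_{t<k}h_t$, choose $\theta\in(0,1)$ with $\theta^2S^2\le\frac12$, and set
$$\tilde f(\xi,\zeta,x)=\max\Big\{f(x),\ \sqrt{1-\theta^2}\,\xi+\theta\zeta+\theta^2\big(S-h_{k-1}/2\big)\Big\}.$$

At each time $t<k$, the iterate is $(0,-\theta\sum_{s<t}h_s,0)$. Indeed, the affine piece is positive there while $f(0)=0$, and the projection resets $\xi$ to zero after each step.

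At time $k$, the affine piece equals $-\theta^2h_{k-1}/2<0$. From then on, $(\xi,\zeta)$ is constant and $x$ follows the run of Part 1. By (9), the squared norm of the iterate is at most $\theta^2S^2+\sum_{t=k}^Th_t^2\le1$, so no further projection occurs.

The objective is $0$ at time $k$ and at least $\lambda(h_k,\dots,h_T)/5$ at time $T+1$.

**Part 3.** Use the function of Part 2 with $k=T$, for which $a_1=b_1=1$. Before projection, the last iterate is $(0,-\theta S,h_T\mathbf e_1)$. After projection,
$$x[1]\ge\min\Big\{h_T,\ \frac{h_T}{\sqrt{h_T^2+1/2}}\Big\}\ge\frac1{\sqrt2}.$$
The final value is at least $\langle v_2,x\rangle=x[1]/3\ge1/5$, and the value at time $T$ is $0$. ∎

**Lower bound in Theorem 3.2.** Lemma D.1 and Part 1 of Lemma D.2 give
$$\mathcal E\ge\max\Big\{\tfrac14\min\{R,R^2/H\},\ \tfrac15\lambda\Big\}\ge\tfrac1{10}\big(\min\{R,R^2/H\}+\lambda\big).\qquad∎$$

### D.2 Proof of Part 2 of Theorem 3.3

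Rescale so that $D=2$. Let $\kappa=1/60$ and $r_T=\kappa\sqrt{\log T/T}$. Suppose, for a contradiction, that $\mathcal E_T\le r_T$ for all large $T$.

**Step 1: the steps are small and their sum is large.** Part 3 of Lemma D.2 shows that $h_T^2\le\frac12$ for large $T$. Part 2 with $k=T$, together with Lemma D.1 with $R=1$, then gives
$$h_T\le5r_T,\qquad\sum_{t\le T}h_t\ge\frac1{4r_T}\qquad\text{for large }T. \tag{10}$$

**Step 2: some blocks have large total length.** Let $J_m=\{m^2+1,\dots,(m+1)^2\}$. We claim that, for infinitely many $m$,
$$M:=\sum_{t\in J_m}h_t\ge\frac1{8\kappa\sqrt{\log m}}. \tag{11}$$
Otherwise $\sum_{t\le m^2}h_t\le(1+o(1))\,m/(8\kappa\sqrt{\log m})$. But (10) bounds the same sum below by $m/(4\sqrt2\,\kappa\sqrt{\log m})$, and $4\sqrt2<8$.

Fix a large $m$ satisfying (11). Write $J=J_m$, $k=m^2+1$, and
$$U=5r_{m^2}=\frac{5\sqrt2\,\kappa\sqrt{\log m}}{m}.$$
Every step in $J$ is at most $U$. Hence $\sum_{t\in J}h_t^2\le3mU^2\le\frac12$ for large $m$.

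**Step 3: average over the stopping times in the block.** For each $T\in J$, Part 2 of Lemma D.2 gives $\lambda(h_k,\dots,h_T)\le U$. Write $P_{s,T}=\sum_{s<i\le T}h_i$. By (2),
$$U\ge\sum_{s=k}^T\frac{h_s^2}{U+P_{s,T}} .$$
Multiply by $h_T$ and sum over $T\in J$. For $T>s$, the bound $h_T\le U$ implies
$$\frac{h_T}{U+P_{s,T}}\ge\frac{h_T}{2U+P_{s,T-1}}\ge\int_{P_{s,T-1}}^{P_{s,T}}\frac{dq}{2U+q}.$$
With $P_s=P_{s,(m+1)^2}$, we obtain
$$UM\ge\sum_{s\in J}h_s^2\log\Big(1+\frac{P_s}{2U}\Big). \tag{12}$$

The indices with $P_s\ge M/2$ form an initial segment of $J$. Their steps sum to at least $M/2-U$, which is at least $M/3$ for large $m$. By Cauchy–Schwarz, their squares sum to at least $M^2/(27m)$.

By (11), $M/U=\Omega(m/\log m)$. For these indices and large $m$, the logarithm in (12) is therefore at least $\frac12\log m$. Hence
$$U\ge\frac{M\log m}{54m}\ge\frac{\sqrt{\log m}}{432\,\kappa m}.$$
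Substituting the value of $U$ gives $\kappa^2\ge1/(2160\sqrt2)>1/3600$. This contradicts $\kappa=1/60$. ∎

### D.3 Proof of Proposition 3.5

Use coordinates $0,\dots,T$. For a small $c>0$, let $\chi$ be a continuous nondecreasing function that equals $-c$ on $(-\infty,0]$ and satisfies $\chi(h_T)=R/4$. Define
$$f(x)=\max\Big\{\max_{1\le s\le T}(-x[s]),\ \chi\big(x[0]+x[T]\big)\Big\}.$$
This is a maximum of quasiconvex functions, so it is quasiconvex. Its minimum $-c$ is attained at
$$x^*=c\sum_{s=1}^T\mathbf e_s-\frac{3R}4\mathbf e_0 .$$
For small $c$, we have $\|x^*\|\le R$, and the ball $B(x^*,R/2)$ lies in $\{x[0]+x[T]\le0\}$. On that ball the $\chi$ term is constant, so $f$ is $1$-Lipschitz.

For $t\le T$, the point $x_t=\sum_{s<t}h_s\mathbf e_s$ has value $0$. Every $y$ with $f(y)<0$ has $y[t]>0$, so $-\mathbf e_t$ is a normal at $x_t$. These points therefore form a run of NGD. Its last iterate has $f(x_{T+1})=\chi(h_T)=R/4$. ∎

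## E Proof of the guarantee for pursuit

We prove Theorem 3.4. All of $x_t$, $z_t$ and $p_t$ lie in $X$.

**Step 1: descent.** Suppose the follower moves in round $t$. Then $p_t\ne z_t$. Hence $\|p_t-x_t\|=h_t$, and $p_t-x_t$ is a positive multiple of $z_t-p_t$. So $\langle g_t,p_t-x_t\rangle<0$, and (1) gives $f(p_t)\le f(x_t)$. In every other round, $x_{t+1}=x_t$.

For the error bound, we may assume $T\ge16$, since the error never exceeds $LD$. Let $k=\lceil T/2\rceil$ and $\Delta=f(x_{T+1})-f^*$. Since $h_k\le D\sqrt{2/T}$, we may also assume $\Delta>Lh_k$.

**Step 2: the leader moves often.** Among rounds $k,\dots,T$, let $A$ be the sum of $h_t$ over leader moves and $B$ the sum over follower moves. Tracking the distance between the two sequences gives
$$0\le\|x_{T+1}-z_{T+1}\|\le D+A-B .$$
Also $A+B\ge(T/2)h_T=D\sqrt T/2$. Therefore
$$A\ge\frac D2\Big(\frac{\sqrt T}2-1\Big)\ge\frac{D\sqrt T}8 .$$

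**Step 3: every leader move makes progress.** Let $t\in[k,T]$ be a leader round. By Step 1 and Lipschitz continuity,
$$f(p_t)-f^*\ge f(x_t)-f^*-Lh_t\ge\Delta-Lh_k>0 .$$
Since $\langle g_t,z_t-p_t\rangle\ge0$, Lemma 1.1 gives
$$\langle g_t,z_t-x^*\rangle\ge\langle g_t,p_t-x^*\rangle\ge\Delta/L-h_k .$$
Using $h_t\le h_k$, we conclude that
$$\|z_{t+1}-x^*\|^2\le\|z_t-x^*\|^2-h_t\big(2\Delta/L-3h_k\big).$$
The leader is stationary in all other rounds. Summing gives $A(2\Delta/L-3h_k)\le D^2$, and so
$$\Delta\le L\Big(\frac{D^2}{2A}+\frac{3h_k}2\Big)\le\Big(4+\frac3{\sqrt2}\Big)\frac{LD}{\sqrt T}\le\frac{7LD}{\sqrt T}.\qquad∎$$

## F Proof of Corollary 4.1

**Part 1.** The function $F=\Phi(f-f^*)$ is continuous, nonnegative and quasiconvex, and it has the same normals as $f$. Wherever $F>0$, it is differentiable with $\|\nabla F\|\le1$. Restricting to line segments shows that $F$ is $1$-Lipschitz. Apply Theorem 3.1 or Theorem 3.4 to $F$.

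**Part 2.** A step of length $s$ against the gradient gives
$$f^*\le f(x)-s\|\nabla f(x)\|+\frac{\beta s^{1+\nu}}{1+\nu}.$$
Choosing $s=(\|\nabla f(x)\|/\beta)^{1/\nu}$ shows that Part 1 applies with
$$\psi(q)=\beta^{1/(1+\nu)}\Big(\frac{(1+\nu)q}{\nu}\Big)^{\nu/(1+\nu)} .$$
Integrating $1/\psi$ and inverting, we find
$$\Phi^{-1}(r)=\frac{\beta r^{1+\nu}}{\nu^\nu(1+\nu)} .$$
Finally, $\nu^\nu\ge e^{-1/e}>2/3$. ∎
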